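# Prediction Intervals in Gaussian Harmonic Regression with Unknown Frequencies: the Critical Horizon Is $n/(s^2\log\log s)$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far ahead a time-aggregate can be predicted when the regression function is a sum of $s$ complex sinusoids with unknown frequencies. The frequencies need not be separated and the amplitudes are unrestricted. Let the errors be stationary Gaussian with a known spectral density of order $|\omega|^{-2d}$, $0\le d<1/2$, and let $4\le s\le\sqrt n$ be given. We prove that a prediction interval for the sum of the next $m\le n$ values, built from $n$ observations, can be uniformly equivalent to the oracle interval if and only if $m=o\{n/(s^2\log\log s)\}$. Below a small multiple of this horizon we find the minimax forecast risk up to constants, under both short and long memory. The horizon condition remains sufficient for i.i.d. sub-Gaussian errors and for non-linear errors with a strong Gaussian approximation, both of unknown law, provided $m$ is not too small. The procedure is not claimed to be computationally efficient.

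*Keywords:* time-aggregation, seasonality, minimax risk, long memory, iterated logarithm, exponential sums

## 1. Introduction

A prediction interval (p.i.) for a future total $S_m=y_{n+1}+\dots+y_{n+m}$ must allow for the future noise and for the error made in extrapolating the regression function. Zhou et al. (2010) construct such intervals with finitely many predictors. Karmakar, Chudý and Wu, in *Prediction Intervals in High-Dimensional Regression* and its later version (Karmakar et al., 2022), use the LASSO to admit very many. The later version assumes a restricted eigenvalue condition and, for light-tailed short-memory errors, $m^3/n\to0$. Its application forecasts electricity prices from trigonometric and weather predictors with $m/n\approx1/3$. This raises the question of the longest horizon at which *any* method can make the extrapolation error negligible.

We answer it for the seasonal design with a continuum of predictors,

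$$y_t=f(t)+e_t,\qquad f(t)=\sum_{j=1}^s\beta_je^{\mathrm i\omega_jt},\qquad t=1,\dots,n. \tag{1.1}$$

Here $f$ is real, and nothing is known about the $\beta_j$ or the real numbers $\omega_j$. The model allows cycles of unknown length and, as frequencies merge, polynomial trends and drifting seasonal amplitudes. No restricted eigenvalue condition holds for this design. For Gaussian errors with a known spectral density of order $|\omega|^{-2d}$, the critical horizon turns out to be

$$m^*=\frac{n}{s^2\log\log(4s)}, \tag{1.2}$$

whatever the memory parameter $d\in[0,1/2)$.

Earlier work on (1.1) mostly concerns the in-sample fit. Tang et al. (2015) obtain nearly minimax rates for separated frequencies. Juditsky and Nemirovski (2009), Harchaoui et al. (2018) and Ostrovskii (2024) dispense with separation by fitting linear filters, and the last paper is nearly optimal in sample. Deterministic bounds for exponential sums at and beyond the end of an interval are due to Erdélyi (2017), Chen and Price (2019) and Zhang (2026).

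These two kinds of result do not locate the horizon. With $N=n/m$ block sums, the best possible in-sample sum of squared errors is of order $s\log N$. An $L^2$ endpoint inequality multiplies it by $s^2/N$, so this route requires $N\gg s^3\log N$. Separated frequencies lead instead to the problem of estimating the sum of a sparse vector, whose threshold is $N\gg s^2$ (Collier et al., 2017). By (1.2), neither condition is the right one.

Our proof has three parts. The first is a pair of extrapolation inequalities in which the $L^2$ norm is replaced by the much smaller maximum of wave-packet coefficients. They yield the horizon $n/(s^2\log s)$. The second is a sequential filtering scheme that replaces $\log s$ by $\log\log s$. The third is a matching lower bound, which hides the signal among $\log s$ different sizes of frequency clusters.

Several ideas are borrowed. That filtering preserves the class (1.1) is the basis of the filter methods cited above, and Gaussian data splitting appears in Nemirovski (2000). Lemmas A.1 and A.2 are finite constructions in the spirit of Beurling and Malliavin (1967). Analytic cut-offs of the form $1/(1+\Psi)$ are standard in Hardy space theory (Kislyakov, 1999). The lower bound uses the second moment method (Ingster and Suslina, 2003). Iterated logarithms caused by mixing over scales occur in Spokoiny (1996) and Liu et al. (2021).

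Section 2 constructs the intervals. Section 3 gives the extrapolation inequalities and the forecast bound for one block. Section 4 contains the main results, and Section 5 a discussion. The proofs are in Appendix A.

## 2. Construction of prediction intervals

### 2.1. Primary model: known regression function

A polynomial $Q(z)=\sum_jQ_jz^j$ acts on sequences by $(Qh)(t)=\sum_jQ_jh(t+j)$. We write $\langle Q,h\rangle=(Qh)(0)$. Let $\mathcal F_s$ be the set of complex sequences with $pf=0$ for some polynomial $p$ of degree $s$ whose roots all lie on the unit circle $\mathbb T$. This class contains (1.1) and is preserved by every filter $Q$. Moreover $\mathcal F_s-\mathcal F_s\subset\mathcal F_{2s}$.

Put

$$\Theta=\sum_{t=n+1}^{n+m}f(t),\qquad H_m^2=\operatorname{Var}(e_1+\dots+e_m).$$

An oracle who knows $f$ reports the unconditional interval $\Theta\pm z_{1-\alpha/2}H_m$. We call a p.i. *oracle-equivalent* if its endpoints differ from these by $o_P(H_m)$, uniformly over real $f\in\mathcal F_s$. Such a p.i. has asymptotic coverage $1-\alpha$ whenever the error sum is asymptotically normal. Our intervals replace $\Theta$ by an estimator.

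### 2.2. Wave packets and the pilot fit

Sum the data over blocks of length $m$, numbered backwards so that block $0$ is the future. The block sums of $f$ again belong to $\mathcal F_s$. Thus the basic task is to estimate the value at $t=0$ of a member of $\mathcal F_s$ from noisy values at $t=1,\dots,N$.

Let $M$ be the power of two with $N/64<M\le N/32$. The letter $\ell$ runs over $1,2,4,\dots$, and integrals over the circle use normalized measure. Let $v$ be the tent function with support $[1/2,2]$ and $v(1)=1$, and let $w(x)=v(x)e^x/x$. Define

$$g_{\ell,\omega}(z)=\ell^{-1/2}\sum_tw(t/\ell)e^{-\mathrm i\omega t}z^t,\qquad h_\ell(\omega)=\langle g_{\ell,\omega},h\rangle,\qquad |h|_P=\max_{\ell\le16M}\sup_\omega|h_\ell(\omega)|.$$

The *pilot fit* of a series $y$ minimizes $|y-f|_P$ over $f\in\mathcal F_s$.

### 2.3. Sequential filtering

With a large absolute constant $C_1$, set

$$u=s^2/N,\qquad B=\lceil u^{-1}\log N\rceil,\qquad K=B^{20},\qquad \lambda=C_1\sqrt{\log K}.$$

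All minimizations are carried out to within $1/K$ over a countable dense subset, which makes them measurable. The input consists of $K$ series

$$y^{(i)}(t)=f^{(i)}(t)+\epsilon^{(i)}(t),\qquad t=1,\dots,N, \tag{2.1}$$

where all $f^{(i)}\in\mathcal F_s$ share the same unknown $p$. The target is $\theta=\sum_if^{(i)}(0)$. The series will come from Gaussian data splitting, or from cutting each block into $K$ pieces.

1. Compute the pilot fit $\hat f^{(i)}$ of each series, and put $T_0=0$.

2. For $i=1,\dots,K$ and $K^6<\ell\le M$, let $\mathcal A_{i,\ell}$ be the set of $\omega$ with $|T_j(\ell,\omega)|>\lambda$ for some $j<i$. Put
$$\Psi_i(z)=K^2\sum_{K^6<\ell\le M}\int_{\mathcal A_{i,\ell}}\frac{1+e^{-K/\ell-\mathrm i\omega}z}{1-e^{-K/\ell-\mathrm i\omega}z}\,d\omega .$$
If $\Psi_i(0)\le1$, let $Q_i$ be the Taylor polynomial of degree $M$ of $(1+\Psi_i(0))/(1+\Psi_i)$. Otherwise let $Q_i=1$. For all $\ell\le M$ update
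$$T_i(\ell,\omega)=T_{i-1}(\ell,\omega)+\big(Q_i(y^{(i)}-\hat f^{(i)})\big)_\ell(\omega).$$

3. For $\ell>K^6$, let $\tau(\ell,\omega)$ be the first $i$ with $|T_i(\ell,\omega)|>\lambda$, or $K$ if there is none. For $\ell\le K^6$, let $\tau=K$.

4. With $\hat f^*=\sum_iQ_i\hat f^{(i)}$, choose $\tilde f\in\mathcal F_s$ to minimize
$$\mathcal E(\tilde f)=\sum_{\ell\le M}\sqrt\ell\int\big(|(\tilde f-\hat f^*)_\ell(\omega)-T_\tau(\ell,\omega)|-2\lambda\big)_+\,d\omega .$$

5. Put $\hat\theta=\tilde f(0)+\sum_i\langle1-Q_i,y^{(i)}\rangle$. Let $\theta_0$ be the value at $0$ of the pilot fit of $\sum_iy^{(i)}$. If $|\hat\theta-\theta_0|>B$, replace $\hat\theta$ by $\theta_0$. For real data, take the real part.

Since $Q_i(0)=1$, only observed values are used. The filter $Q_i$ suppresses the frequency bands in which the earlier series showed activity. The contribution of those bands is estimated linearly, so that their errors cancel instead of adding up in absolute value.

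## 3. Results for one block ahead

In this section $C$ and $C_0$ are absolute constants.

### 3.1. Extrapolation inequalities

**Theorem 3.1.** *Let $N\ge C_0s^2$ and $h\in\mathcal F_{2s}$. For every $a\ge0$,*

$$|h(0)|\le C\frac{as}{\sqrt N}+C\sum_{\ell\le M}\sqrt\ell\int(|h_\ell(\omega)|-a)_+\,d\omega. \tag{3.1}$$

*Moreover,*

$$\sum_{\ell\le4M}\sqrt\ell\int|h_\ell(\omega)|\,d\omega\le C\frac{s(\log N)^{7/2}}{\sqrt N}\,|h|_P. \tag{3.2}$$

In particular $|h(0)|\le CsN^{-1/2}|h|_P$. For standard white noise $|\cdot|_P$ is of order $\sqrt{\log N}$, so the pilot fit has mean squared error $O(u\log N)$ at $t=0$. Near the critical horizon $\log N$ is of order $\log s$, and this bound diverges.

### 3.2. Risk of the sequential estimator

**Theorem 3.2.** *Let $N\ge C_0s^2$ in (2.1). Assume that the real vectors $\epsilon^{(1)},\dots,\epsilon^{(K)}$ are independent and satisfy $E\exp(a^T\epsilon^{(i)})\le\exp\{|a|^2/(2K)\}$ for all $a\in\mathbb R^N$. Then*

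$$E|\hat\theta-\theta|^2\le C\,u\log\Big(\frac{\log N}{u}\Big).$$

## 4. Asymptotic results for time-aggregates

From now on $4\le s\le\sqrt n$ is given, $1\le m\le n$, and $u_m=ms^2/n$.

### 4.1. Gaussian errors

**(G)** The process $(e_t)$ is centered, stationary and Gaussian. Its spectral density $\varphi$ is known, and $\kappa^{-1}|\omega|^{-2d}\le\varphi(\omega)\le\kappa|\omega|^{-2d}$ on $[-\pi,\pi]$, where $0\le d<1/2$.

Under (G), $H_m\asymp m^{1/2+d}$. Let $\mathcal R=\inf_{\hat\Theta}\sup_fE(\hat\Theta-\Theta)^2$. The infimum includes randomized estimators, and the supremum is over real $f\in\mathcal F_s$.

**Theorem 4.1** (Minimax risk)**.** *Assume (G). The following hold with constants, including $c_0>0$, that depend only on $d$ and $\kappa$.*

- *Short memory: if $d=0$ and $m\le c_0m^*$, then*
$$\mathcal R\asymp H_m^2\,u_m\log\Big(\frac{\log s}{u_m}\Big). \tag{4.1}$$
- *Long memory: if $d>0$ and $m\le c_0m^*$, then*
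$$\mathcal R\asymp H_m^2\,(m/m^*)^{1-2d}. \tag{4.2}$$
- *Beyond the horizon: if $m>c_0m^*$, then*
$$\mathcal R\ge cH_m^2\exp(c\sqrt{u_m}). \tag{4.3}$$

*The lower bounds also hold in probability: every estimator has, for some $f$, a squared error at least of the stated order with probability at least $c$.*

**Theorem 4.2** (Critical horizon)**.** *Assume (G), and let $m$ and $s$ depend on $n\to\infty$. Oracle-equivalent p.i.'s exist if and only if*

$$\frac{m\,s^2\log\log(4s)}{n}\to0. \tag{4.4}$$

*Suppose in addition that the errors are independent and that (4.4) fails. Then every p.i. of length at most $(2+o(1))z_{1-\alpha/2}H_m$ satisfies $\liminf_n\inf_fP(S_m\in[L,U])<1-\alpha$.*

**Remark.** On any finite set of times, a real member of $\mathcal F_s$ is a limit of real sums (1.1). To see this, perturb the roots of $p$ to be simple and keep the initial values. Gaussian laws are continuous in their mean in total variation, so the lower bounds hold for (1.1) itself.

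### 4.2. Errors with unknown law

Consider a fixed error process that satisfies one of the following conditions.

**(I)** The $e_t$ are i.i.d., centered and sub-Gaussian with variance $\sigma^2>0$, and $m\ge(\log n)^{41}$.

**(NL)** The process is stationary and can be coupled with a Brownian motion $W$ so that $\max_{j\le n}|\sum_{t\le j}e_t-\sigma W(j)|=O_P(n^{1/q})$, with $\sigma>0$ and $q>2$. In addition, $m\ge n^{1/2+1/q+\varepsilon}$ for some $\varepsilon>0$.

Berkes et al. (2014) establish the coupling in (NL) for non-linear processes with $q$ moments whose functional dependence measures (Wu, 2005) decay fast enough.

**Theorem 4.3.** *Assume (4.4), and (I) or (NL). There are $\hat\Theta$ and $\hat\sigma$, computed without knowledge of the error law, such that $\hat\Theta-\Theta=o_P(\sqrt m)$ and $\hat\sigma\to\sigma$ in probability, uniformly over real $f\in\mathcal F_s$. The coverage of $\hat\Theta\pm z_{1-\alpha/2}\hat\sigma\sqrt m$ tends to $1-\alpha$, uniformly in $f$.*

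## 5. Discussion

Under (G), memory changes the forecast risk but not the critical horizon. By (4.2), under long memory the future mean of $f$ can be estimated as accurately as a constant mean can be from $m^*$ observations.

The iterated logarithm has a simple source. A cluster of $k$ frequencies can imitate a wave packet that lives on the last $n/k^2$ observations. At a given level of detectability, it moves the forecast as much as $k$ isolated frequencies do. The signal can therefore be spread over $\log s$ equally effective scales.

The results have limits. The fits over $\mathcal F_s$ are non-convex and the tuning constants are very large, so we report no simulations. The lower bounds use unrestricted amplitudes and Gaussian errors. We have not determined the risk for $m>c_0m^*$ beyond (4.3), and we do not treat infinite-variance errors or exogenous covariates.

## References

Berkes, I., W. Liu, and W. B. Wu (2014). Komlós–Major–Tusnády approximation under dependence. *Ann. Probab. 42*, 794–817.

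Beurling, A. and P. Malliavin (1967). On the closure of characters and the zeros of entire functions. *Acta Math. 118*, 79–93.

Chen, X. and E. Price (2019). Estimating the frequency of a clustered signal. arXiv:1904.13043.

Collier, O., L. Comminges, and A. B. Tsybakov (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist. 45*, 923–958.

Erdélyi, T. (2017). Inequalities for exponential sums. *Sb. Math. 208*, 433–464.

Harchaoui, Z., A. Juditsky, A. Nemirovski, and D. Ostrovskii (2018). Adaptive denoising of signals with local shift-invariant structure. arXiv:1806.04028.

Ingster, Y. I. and I. A. Suslina (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.

Juditsky, A. and A. Nemirovski (2009). Nonparametric denoising of signals with unknown local structure, I. *Appl. Comput. Harmon. Anal. 27*, 157–179.

Karmakar, S., M. Chudý, and W. B. Wu (2022). Long-term prediction intervals with many covariates. *J. Time Series Anal. 43*, 587–609. arXiv:2012.08223.

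Kislyakov, S. V. (1999). Interpolation of $H^p$-spaces: some recent developments. *Israel Math. Conf. Proc. 13*, 102–140.

Liu, H., C. Gao, and R. J. Samworth (2021). Minimax rates in sparse, high-dimensional change point detection. *Ann. Statist. 49*, 1081–1112.

Nemirovski, A. (2000). Topics in non-parametric statistics. *Lecture Notes in Math. 1738*, 85–277.

Ostrovskii, D. M. (2024). Near-optimal and tractable estimation under shift-invariance. arXiv:2411.03383.

Spokoiny, V. G. (1996). Adaptive hypothesis testing using wavelets. *Ann. Statist. 24*, 2477–2498.

Tang, G., B. N. Bhaskar, and B. Recht (2015). Near minimax line spectral estimation. *IEEE Trans. Inform. Theory 61*, 499–512.

Wu, W. B. (2005). Nonlinear system theory: another look at dependence. *Proc. Natl. Acad. Sci. USA 102*, 14150–14154.

Zhang, R. (2026). Optimal extrapolation bounds for sparse Fourier sums. arXiv:2607.10501.

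Zhou, Z., Z. Xu, and W. B. Wu (2010). Long-term prediction intervals of time series. *IEEE Trans. Inform. Theory 56*, 1436–1446.

## Appendix A - Proofs

The constants $c,C$ may change from line to line. Norms $\|\cdot\|_q$ are taken on $\mathbb T$, and points are counted with multiplicity.

### A.1. Annihilating filters

**Lemma A.1.** *Given $s$ points on $\mathbb T$ and $D\ge s$, there are disjoint arcs $I$ covering them, each containing $k_I\ge1$ points, such that*

$$\sum_I|I|\le Cs/D,\qquad V(x):=\sum_I\frac{k_I|I|}{(|I|+\operatorname{dist}(x,I))^2}\le D\quad\text{for all }x\in\mathbb T.$$

*Consequently $|I|\ge1/D$, and $L_I=k_I|I|$ satisfies $\sum_I\sqrt{L_I}\le Cs/\sqrt D$.*

*Proof.* Start with the whole circle, for which $V\le D$. Examine the occupied arcs in order of decreasing length. Bisect an arc if this keeps $V\le D$, and otherwise declare it final. The process stops, because $V\le D$ forces $|I|\ge1/D$.

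Bisecting $I$ at most doubles $V$, and does not increase it at distance $|I|$ or more from $I$. So when $I$ is declared final, the current $V$ exceeds $D/2$ at some point within distance $|I|$ of $I$. All current arcs have length at least $|I|/2$, hence the current $V$ is at least $D/50$ throughout $I$.

Arcs longer than $I$ are already final. The other arcs contribute at most $C\mathcal M$, where $\mathcal M$ is the Hardy–Littlewood maximal function of the counting measure of the points. Thus every final arc lies in $\{V_{\rm final}+C\mathcal M\ge D/50\}$. This set has measure at most $Cs/D$, by $\int V_{\rm final}\le Cs$ and the weak type inequality for $\mathcal M$. The last claim follows by Cauchy–Schwarz. □

Write $P_a(z)=(1-|a|^2)/|z-a|^2$ for the Poisson kernel.

**Lemma A.2.** *Let $A=p/q$ with $\deg p=s$, $q=\prod_{j\le s}(1-\bar a_jz)$, $|a_j|<1$ and $\|A\|_\infty\le1$. Suppose that $\sum_jP_{a_j}\le D$ on $\mathbb T$ and $M\ge CD$. Then there is a polynomial $Q$ of degree at most $M$, divisible by $p$, with*

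$$\|Q\|_\infty\le C,\qquad\|Q-A\|_1\le C(s/M)e^{-cM/D}.$$

*Proof.* The hypothesis gives $s\le D$ and $1-|a_j|\ge1/D$. Put $R=\lceil2D\rceil$. The density $R-\sum_jP_{a_j}$ lies in $[R/2,R]$ and has mass $R-s$. Cut $\mathbb T$ into arcs of unit mass, and let $S$ be the monic polynomial with one zero at the angular barycenter of each arc.

The arcs have length of order $1/D$, and $|\partial_\vartheta^2\log|\zeta-e^{\mathrm i\vartheta}||\le|\zeta|/|\zeta-e^{\mathrm i\vartheta}|^2$. A second order Taylor expansion on each arc therefore gives, for $1+1/(4D)\le|\zeta|\le2$,

$$\log|S(\zeta)q(\zeta)|=R\log|\zeta|-\sum_j\log\Big|\frac{\zeta-a_j}{1-\bar a_j\zeta}\Big|+O(1). \tag{A.1}$$

The terms of the sum are non-negative. Using the circle $|\zeta|=1+1/(4D)$ and the maximum principle, we get $\|Sq\|_\infty\le C$.

Let $\Gamma$ be the Lipschitz contour $\zeta=(1+\rho(\vartheta))e^{\mathrm i\vartheta}$, where $\rho(\vartheta)=\frac14\min_j|e^{\mathrm i\vartheta}-a_j|\in[1/(4D),1/2]$. It encloses no zero of $q$, and on it $|1-\bar a_j\zeta|\ge\frac34|e^{\mathrm i\vartheta}-a_j|$. Since

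$$|\zeta-a|^2-|1-\bar a\zeta|^2=(|\zeta|^2-1)(1-|a|^2),$$

the sum in (A.1) is at most $3\rho D$ on $\Gamma$. Hence $|Sq|\ge ce^{-3\rho D}$ there.

Let $M'=\lfloor M/4\rfloor$ and $F(z,\zeta)=\frac1{M'}\sum_{j=M'}^{2M'-1}(z/\zeta)^j$. Then

$$Q(z)=\frac{p(z)}{2\pi\mathrm i}\oint_\Gamma\frac{1-F(z,\zeta)S(z)/S(\zeta)}{(\zeta-z)q(\zeta)}\,d\zeta$$

is a polynomial multiple of $p$ of degree at most $2M'+R\le M$. For $z\in\mathbb T$ we have $|F|\le C|\zeta|^{-M'}/(M|\zeta-z|)$. Cauchy's formula then gives

$$|A(z)-Q(z)|\le C\int\frac{e^{-cM\rho(\vartheta)}}{M|\zeta-z|^2}\,d\vartheta .$$

The right side is at most $CD/M$. Its integral over $z$ is at most $C\int e^{-cM\rho}d\vartheta$. Bound half of the exponent using $\rho\ge1/(4D)$, and the other half using $e^{-cM\rho/2}\le\sum_je^{-cM|e^{\mathrm i\vartheta}-a_j|/8}$. This gives the claim. □

We apply Lemma A.2 to the following rational function. Group the $2s$ roots $\chi_j$ belonging to $h\in\mathcal F_{2s}$ by Lemma A.1, with $D\ge Cs$ so that all $|I|\le1$. In each arc choose one root $\chi_I$ as *leader*. Put $\delta_j=L_I$ for the leader and $\delta_j=|I|$ for the other roots in $I$.

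Take a base point $z_0$ that is either $0$, or a point of $\mathbb T$ with $|z_0-\chi_I|\ge3|I|$ for every $I$. Define

$$E_j(z)=\frac{\chi_j+z}{\chi_j-z}-\mathrm i\eta_j,\qquad \eta_j=\operatorname{Im}\frac{\chi_j+z_0}{\chi_j-z_0},\qquad A_j=\frac1{1+\delta_jE_j}.$$

Let $A_I$ be the product of the factors belonging to $I$, let $A_I^0$ be the leader's factor, and let $A=\prod_IA_I$. Each $A_j$ vanishes at $\chi_j$. On the closed disc $\operatorname{Re}E_j\ge0$, so

$$|A_j|\le\min\{1,(\delta_j|E_j|)^{-1}\},\qquad|A_j'|=2\delta_j|A_j|^2/|z-\chi_j|^2 .$$

With $r=|z-\chi_I|$, we claim that

$$|A_j'|\le\frac{C\delta_j}{(|I|+r)^2},\qquad|A_I'|\le\frac{CL_I|A_I^0|}{r^2}. \tag{A.2}$$

Suppose first that $\delta_j=|I|$. Then $\delta_j|\eta_j|\le1$, and

$$(\chi_j-z)/A_j=(1-\delta_j-\mathrm i\delta_j\eta_j)(\chi_j-z)+2\delta_j\chi_j .$$

The modulus of this expression is at least $|\chi_j-z|$ and at least $2\delta_j-2|\chi_j-z|$, hence at least $c(|I|+r)$. This proves the first bound. It extends to the leader because $|1+\delta E_j|$ increases with $\delta$. The second bound follows from the product rule.

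Finally, $2A_j-1$ is an automorphism of the disc. If $a_j$ is its zero, then $A_j$ is a multiple of $(z-\chi_j)/(1-\bar a_jz)$, and $P_{a_j}=2|A_j'|$ on $\mathbb T$. By (A.2) and Lemma A.1, $\sum_jP_{a_j}\le CD$. So whenever $D\le cM$, Lemma A.2 provides a polynomial $Q$ close to $A$ with $Qh=0$.

### A.2. Proof of Theorem 3.1

Put $z_{\ell,\omega}=e^{-1/\ell+\mathrm i\omega}$. For a polynomial $G$, Parseval's identity gives

$$\int z_{\ell,\omega}G'(z_{\ell,\omega})h_\ell(\omega)\,d\omega=\sqrt\ell\sum_tv(t/\ell)G_th(t).$$

For dyadic $\ell_1$ we have $\sum_{\ell\le\ell_1}v(t/\ell)=1$ on $[1,\ell_1]$. Hence, if $\deg G\le\ell_1$,

$$|\langle G,h\rangle-G(0)h(0)|\le\sum_{\ell\le\ell_1}\ell^{-1/2}\int|G'(z_{\ell,\omega})||h_\ell(\omega)|\,d\omega. \tag{A.3}$$

Let $\|G\|_*=\sum_{\ell\le16M}\ell^{-1/2}\int|G'(z_{\ell,\omega})|d\omega$. Cauchy's formula gives $\|G\|_*\le C\sqrt N\|G\|_1$.

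*Proof of (3.1).* Take $z_0=0$ and $D=cM$. Then $\sum_IL_I\le Cu$, which is small. Since $|A_I^0|\le\min(1,r/L_I)$, (A.2) gives $|A_I'|\le C\min(L_I/r^2,1/r)$.

The term of scale $\ell$ in $\|A_I\|_*$ is thus at most $CL_I\sqrt\ell$ if $\ell\le1/L_I$, and at most $C\ell^{-1/2}\log(e\ell L_I)$ otherwise. So $\|A_I\|_*\le C\sqrt{L_I}$. Because $|A'|\le\sum_I|A_I'|$,

$$\|Q\|_*\le C\sum_I\sqrt{L_I}+C\sqrt N\|Q-A\|_1\le Cs/\sqrt N .$$

Also $|Q(0)|\ge\exp(-2\sum_IL_I)-Cs/M\ge1/2$ and $|Q'(z_{\ell,\omega})|\le C\ell$. Apply (A.3) with $G=Q$, using $\langle Q,h\rangle=0$ and $|h_\ell|\le a+(|h_\ell|-a)_+$.

*Proof of (3.2).* Take $D=cM/\log N$, so that $\|Q-A\|_1\le CN^{-2}$. Fix $\ell\le4M$ and an admissible base point $z_0=e^{\mathrm i\omega}$. Write $g=g_{\ell,\omega}$ and $r_0=|z-z_0|$. Summing by parts at most twice gives, on the closed disc,

$$|g|\le\frac{C\sqrt\ell}{(1+\ell r_0)^2}\le\frac{C}{\sqrt\ell\,r_0},\qquad|g'|\le\frac{C}{\sqrt\ell\,r_0^2}. \tag{A.4}$$

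Put $x_I=|z_0-\chi_I|$. For the leader $|E_j|=2r_0/(rx_I)$, so $|A_I^0|\le(rx_I/(L_Ir_0))^{1/2}$.

Each $A_j$ is a Möbius map with $A_j(z_0)=1$, so $|1-A_j(z)|^2=r_0^2|A_j'(z)A_j'(z_0)|$. By (A.2), $|1-A_I|\le\min\{2,CL_Ir_0/(rx_I)\}$, and therefore $|1-A_I|\le C(L_Ir_0/(rx_I))^{1/2}$. As $\max(r,r_0)\ge x_I/2$, these bounds give

$$\frac{|A_I'|}{r_0}+\frac{|1-A_I|}{r_0^2}\le C\frac{\sqrt{L_I}}{x_I}\big(r^{-3/2}+r_0^{-3/2}\big).$$

On the circle of radius $e^{-1/\ell'}$, the last bracket has integral at most $C\sqrt{\ell'}$. Hence

$$\|g(1-A)\|_*\le C\ell^{-1/2}\log N\sum_I\sqrt{L_I}/x_I .$$

Now $h_\ell(\omega)=\langle g(1-Q),h\rangle$, and $g(1-Q)$ vanishes at $0$ and has degree at most $9M$. By (A.3),

$$\sqrt\ell\,|h_\ell(\omega)|\le C|h|_P\Big(\log N\sum_I\frac{\sqrt{L_I}}{x_I}+N^{-1/2}\Big).$$

Integrate over the admissible $\omega$, where $x_I\ge1/N$, and use $\sum_I\sqrt{L_I}\le Cs\sqrt{\log N/N}$. The remaining $\omega$ have measure at most $Cs\log N/N$, and there $|h_\ell|\le|h|_P$. Summing over $\ell$ proves (3.2). □

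### A.3. Proof of Theorem 3.2

*Step 1: the pilot residuals.* A trigonometric polynomial of degree $N$ is bounded by twice its maximum on a grid of $CN$ points. Hence the $L^4$ norm of $|\epsilon^{(i)}|_P$ is at most $C\sqrt{\log N/K}$. The same holds for $|h^{(i)}|_P$, where $h^{(i)}=f^{(i)}-\hat f^{(i)}\in\mathcal F_{2s}$.

Insert $|G'(z)|\le\int_{\mathbb T}|G(\zeta)||\zeta-z|^{-2}$ into (A.3) and use (3.2). This gives a function $\nu_i\ge0$ on $\mathbb T$, whose only randomness is $\epsilon^{(i)}$, such that

$$|\langle G,h^{(i)}\rangle|\le\int|G|\nu_i\quad\text{if }G(0)=0,\ \deg G\le4M,\qquad\sum_iE\int\nu_i\le CB^4\sqrt K. \tag{A.5}$$

*Step 2: the filters.* We have $\operatorname{Re}\Psi_i\ge0$ for $|z|<e^{K/M}$. If $\Psi_i(0)\le1$, Cauchy's estimates bound the Taylor remainder on $\mathbb T$ by $2Me^{-K}\le K^{-2}$. Also $(1+\Psi_i(0))/(1+\Psi_i)$ equals $1$ at the origin and is bounded by $1+\Psi_i(0)$. In all cases, therefore,

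$$\|Q_i\|_\infty\le3,\qquad\|1-Q_i\|_2^2\le3\Psi_i(0)\le3\Psi_K(0). \tag{A.6}$$

Let $W_i=\sum_{\ell>K^6}\sqrt\ell\int_{\mathcal A_{i,\ell}}|g_{\ell,\omega}|d\omega$, a function on $\mathbb T$. By (A.4), $W_i\le C\log N$. The Poisson kernel of radius $e^{-K/\ell}$ is at least $cK^{-1}\ell(1+\ell|\vartheta|)^{-2}$, so also $W_i\le CK^{-1}\operatorname{Re}\Psi_i$. Hence

$$|Q_i|W_i\le C/K\qquad\text{when }\Psi_K(0)\le1. \tag{A.7}$$

*Step 3: few bands are suppressed.* For fixed $(\ell,\omega)$ and $g=g_{\ell,\omega}$, write $T_i-T_{i-1}=\gamma_i+\mu_i$, where

$$\gamma_i=\langle gQ_i,h^{(i)}\rangle,\qquad\mu_i=\langle gQ_i,\epsilon^{(i)}\rangle .$$

Then $|\gamma_i|\le b_i:=3\int|g|\nu_i$. By (A.4) and (A.5), $b=\sum_ib_i$ satisfies

$$\sqrt\ell\,E\int b\,d\omega\le CB^4\sqrt K. \tag{A.8}$$

The filter $Q_i$ depends only on the earlier series. So $Z_j=\sum_{i\le j}\mu_i$ is a martingale whose increments are conditionally sub-Gaussian with variance proxy $C/K$. Thus $Z^*=\max_j|Z_j|$ satisfies $P(Z^*>x)\le4e^{-cx^2}$. Choose $C_1$ so that this is at most $K^{-4}$ at $x=\lambda/2\ge1$.

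If $\omega\in\mathcal A_{K,\ell}$, then $b>\lambda/2$ or $Z^*>\lambda/2$. By (A.8),

$$E\Psi_K(0)\le CK^2\sum_{K^6<\ell\le M}\big(B^4\sqrt{K/\ell}+K^{-4}\big)\le CB^4K^{-1/2}=CB^{-6}. \tag{A.9}$$

Let $\Omega$ be the event that $\Psi_K(0)\le1$ and $\sup_{i,\ell,\omega}|\mu_i|\le1$. The grid argument and (A.9) give $P(\Omega^c)\le CB^{-6}+CKN^2e^{-cK}\le CB^{-6}$.

*Step 4: the filtered signal nearly minimizes $\mathcal E$.* Let $f^*=\sum_iQ_if^{(i)}$. It lies in $\mathcal F_s$ because the $f^{(i)}$ share $p$. We have

$$(f^*-\hat f^*)_\ell-T_\tau=-Z_\tau+\sum_{i>\tau}\gamma_i .$$

For $\ell\le K^6$ the last sum is empty, and these scales contribute at most $CK^3K^{-4}$ to $E\,\mathcal E(f^*)$.

Now let $\ell>K^6$ and work on $\Omega$. Since $i>\tau$ means $\omega\in\mathcal A_{i,\ell}$, the last sum contributes to $\mathcal E(f^*)$ at most

$$\sum_i\int|Q_i|W_i\nu_i\le CK^{-1}\sum_i\int\nu_i ,$$

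by (A.7). Next, $|T_{\tau-1}|\le\lambda$ gives $|Z_\tau|\le\lambda+b+1$, and so

$$(|Z_\tau|-2\lambda)_+\le\sum_ib_i\,1\{Z^*>2\lambda\}.$$

If $Z^*>2\lambda$ on $\Omega$, then the martingale with its $i$th increment removed exceeds $\lambda$. Conditionally on $\epsilon^{(i)}$, that martingale obeys the same tail bound, and $b_i$ is fixed. The $i$th term therefore has expectation at most $K^{-4}Eb_i$ on $\Omega$. With (A.5) and (A.8) we obtain

$$E[\mathcal E(f^*)1_\Omega]\le CB^4K^{-1/2}=CB^{-6}.$$

*Step 5: conclusion.* Apply (3.1) to $\tilde f-f^*$ with $a=4\lambda$:

$$|\tilde f(0)-f^*(0)|\le C\lambda\sqrt u+C\{\mathcal E(\tilde f)+\mathcal E(f^*)\}\le C\lambda\sqrt u+C\mathcal E(f^*)+C/K .$$

Before the comparison with $\theta_0$,

$$\hat\theta-\theta=\tilde f(0)-f^*(0)+\sum_i\langle1-Q_i,\epsilon^{(i)}\rangle .$$

The last sum is a martingale with second moment at most $CB^{-6}$, by (A.6) and (A.9). Since $1/B\le u$, Markov's inequality gives $|\hat\theta-\theta|\le C\lambda\sqrt u$ outside an event of probability $CB^{-4}$.

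By (3.1), $|\theta_0-\theta|\le C\sqrt u\,(1+|\sum_i\epsilon^{(i)}|_P)$. So $\theta_0-\theta$ has fourth moment at most $C\log^2N$, and it exceeds $B/2$ in modulus with probability at most $CB^{-4}$. Outside these two events no replacement takes place. On them the final error is at most $B+|\theta_0-\theta|$, which contributes at most $C/B$ to the risk. Finally $\lambda^2\le C\log B$. □

### A.4. Upper bounds in Theorem 4.1

Let $Y\sim N(F,\Sigma)$, with $F\in\mathcal F_s$ and known $\Sigma\preceq I$. Draw independent $\zeta_i\sim N(0,\Sigma/K)$, $i\le K$. The vectors $Y/K+\zeta_i-\bar\zeta$ are independent $N(F/K,\Sigma/K)$, so Theorem 3.2 estimates $F(0)$. Since $\log N=2\log s+\log(1/u)$, the risk is at most $Cu\log(u^{-1}\log s)$.

Let $m_j=2^jm$. Let $\bar f_j(t)$ be the mean of $f$ over the $t$th block of length $m_j$, counted backwards, with block $0$ ending at $n+m$. Then $\bar f_j\in\mathcal F_s$, its roots being the $(-m_j)$th powers of the original ones. By the aliasing formula, the block means of the errors have spectral density at most

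$$Cm_j^{2d-1}\omega^2\sum_{k\in\mathbb Z}|\omega+2\pi k|^{-2-2d}\le Cm_j^{2d-1}|\omega|^{-2d}.$$

For $d=0$, the case $j=0$ proves the upper bound in (4.1).

For $d>0$, let $J$ be the largest index with $m_J\le c_0m^*$, and put $\Delta_j(t)=\bar f_j(t)-\bar f_j(t+1)$. Telescoping gives

$$\Theta/m=\tfrac12\sum_{j<J}\Delta_j(0)+\Delta_J(0)+\bar f_J(1).$$

The last term is observed with variance $O(m_J^{2d-1})$. Each $\Delta_j\in\mathcal F_s$ is observed at $t=1,\dots,\lfloor n/m_j\rfloor-2$, in noise with spectral density $O(m_j^{2d-1})$. So $\Delta_j(0)$ can be estimated with root mean squared error at most

$$Cm_j^{d-1/2}\{u_{m_j}\log(u_{m_j}^{-1}\log s)\}^{1/2}\le C(m^*)^{d-1/2}\,2^{-(J-j)d}\sqrt{1+J-j}.$$

Summing over $j$ proves the upper bound in (4.2). □

### A.5. Lower bounds in Theorem 4.1

Measure time backwards from $n$, so that the data lie at $t=0,\dots,n-1$ and the future at $t=-1,\dots,-m$. Let

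$$F_k(x)=\frac{\sin^2(k\arcsin\sqrt x)}{k^2x},\qquad\Pi_k(t)=(1-t/n)F_k(t/n)^2,\qquad\ell_k=n/k^2\ge1 .$$

The function $\Pi_k$ is a Jackson-type polynomial of degree $2k-1$, and $\Pi_k\ge1$ for $t\le0$.

Both $F_k$ and its numerator are bounded by $1$ on $[0,1]$. Apply Markov's polynomial inequality to the former for $x\le k^{-2}$ and to the latter otherwise. This gives $|\Pi_k^{(r)}(t)|\le C\ell_k^{-r}(1+t/\ell_k)^{-2}$ on $[0,n]$ for $r\le2$. Since $\Pi_k(n)=0$, two summations by parts yield

$$\Big|\sum_{|t|<n}\Pi_k(|t|)e^{\mathrm i\vartheta t}\Big|\le\frac{C\ell_k}{(1+\ell_k|\vartheta|)^2},\qquad|\vartheta|\le\pi. \tag{A.10}$$

We give the statistician more data, namely $f(|t|)1\{|t|<n\}$ plus the stationary noise on all of $\mathbb Z$. The Cameron–Martin inner product $(f,f')$ is the integral of the product of the Fourier transforms of these even signals, against a weight of order $|\vartheta|^{2d}$. For a prior $\pi$, the likelihood ratio against $f=0$ has second moment $E_{\pi\otimes\pi}e^{(f,f')}$.

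Suppose that this moment is at most $C$, and that $\Theta\ge a$ holds $\pi$-almost surely. By Cauchy–Schwarz,

$$P_\pi(|\hat\Theta|\ge a/2)^2\le CP_0(|\hat\Theta|\ge a/2).$$

So every estimator errs by at least $a/2$ with probability at least $c$, for some $f$.

**Lemma A.3.** *Let $m\le m'\le n/s^2$, $N=n/m'$ and $u=s^2/N$. There is a prior on real members of $\mathcal F_s$ with bounded second moment, under which*

$$\Theta\ge c\,m\,(m')^{d-1/2}\min\{1,u\log(u^{-1}\log s)\}^{1/2}.$$

*Proof.* Let $k$ run over the $J\asymp\log s$ powers of two not exceeding $\sqrt s/2$. Index atoms by $g=(k,\omega)$, with $\omega=j/\ell_k$ and $1\le j\le N_k=\lfloor N/k^2\rfloor$. Then $\omega\le1/m'$ and $\ell_k\ge m'$. Put

$$\psi_g(t)=(m')^d\ell_k^{-1/2}\Pi_k(t)\cos(\omega t)\in\mathcal F_{4k}.$$

By (A.10),

$$|(\psi_g,\psi_{g'})|\le\Gamma_{gg'}:=C_2\,\frac{k\wedge k'}{k\vee k'}\Big(1+\frac{n|\omega-\omega'|}{(k\vee k')^2}\Big)^{-2}.$$

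Indeed, on $|\vartheta|\le2/m'$ the weight $(m'|\vartheta|)^{2d}$ is bounded, and the integral is at most a multiple of a convolution of two Cauchy kernels. The rest of the integral is at most $C(m')^3(\ell_k\ell_{k'})^{-3/2}$, which obeys the same bound because $|\omega-\omega'|\le1/m'$.

Let $\xi_g$ be independent Bernoulli variables with means $p_g=s/(8JkN_k)\asymp sk/(JN)$, and let $X_g=\sum_{g'}\Gamma_{gg'}\xi_{g'}$. Summing over the $g'$ with a given $k'$,

$$\sum p_{g'}\Gamma_{gg'}\le\frac{Csk}{JN},\qquad\sum p_{g'}\Gamma_{gg'}^2\le\frac{Cs(k\wedge k')^2}{JNk'} .$$

Now sum over $k'$ and use $sk/N\le s^{-1/2}\le C/J$. This gives $EX_g\le Csk/N$ and $EX_g^2\le Csk/(JN)$. Consequently

$$E\sum_gp_gX_g\le Cu,\qquad E\sum_gp_gX_g^2\le Cu/J. \tag{A.11}$$

Since $EX_g\le CN^{-1/4}$ and $\Gamma_{gg'}\le C_2$, Chernoff's bound with parameter $(4C_2)^{-1}\log N$ gives $P(X_g>C_2a)\le CN^{-a/4}$. There are at most $2N$ atoms, and $N\ge16$. So $\max_gX_g$ is bounded in probability, uniformly in all parameters.

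The total order $O=\sum_g4k\xi_g$ has mean $s/2$ and variance at most $s^{3/2}$. Hence $P(cs\le O\le s)\ge c$. For large $s$ this is Chebyshev's inequality. For bounded $s$, use the event that exactly one $\xi_g$ equals one.

It follows that, for $C$ large enough, the event

$$\mathcal G=\Big\{cs\le O\le s,\ \max_gX_g\le C,\ \sum_gp_gX_g\le Cu,\ \sum_gp_gX_g^2\le Cu/J\Big\}$$

has probability at least $c$. Let $\pi$ be the law of $\eta\sum_g\xi_g\psi_g$ given $\mathcal G$. Dropping the conditioning in one of the two independent copies,

$$E_{\pi\otimes\pi}e^{(f,f')}\le C\sup_{\mathcal G}\exp\Big\{\sum_gp_g(e^{\eta^2X_g}-1)\Big\}\le C\exp\big\{C\eta^2u+Ce^{C\eta^2}u/J\big\}.$$

This is bounded for $\eta^2=c\min\{1/u,\log(eJ/u)\}$.

On the forecast period $\Pi_k\ge1$ and $\cos(\omega t)\ge1/2$. Therefore $\Theta\ge c\eta\,m(m')^ds/\sqrt n$, which is the claim. □

Taking $m'=m$ proves the lower bound in (4.1), and also (4.3) when $u_m\le1$. Taking $m'=m^*$ proves the lower bound in (4.2).

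For $u_m>1$, use the single signal $f=\ell_k^{d-1/2}\Pi_k$ with $k=\lfloor s/2\rfloor$. By (A.10), $(f,f)\le C$. For $-m\le t\le-m/2$, write $t/n=-\sinh^2\vartheta$, so that $\vartheta\asymp\sqrt{m/n}$. Then

$$F_k(t/n)=\Big(\frac{\sinh k\vartheta}{k\sinh\vartheta}\Big)^2\ge ce^{c\sqrt{u_m}}.$$

Since $\ell_k\le Cm$, we get $\Theta\ge cH_me^{c\sqrt{u_m}}$. This completes the proof of Theorem 4.1. □

### A.6. Proof of Theorem 4.2

An oracle-equivalent p.i. exists exactly when $\Theta$ can be estimated with error $o_P(H_m)$ uniformly in $f$. If $m/m^*\to0$, the risks (4.1) and (4.2) are $o(H_m^2)$. Otherwise Theorem 4.1 shows that, along a subsequence, every estimator errs by $cH_m$ with probability at least $c$ for some $f$.

Now let the errors be independent. Suppose that the midpoint of an interval of the stated length differs from $\Theta$ by $xH_m$. Its coverage given the data is then at most

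$$\Phi(x+z_{1-\alpha/2})-\Phi(x-z_{1-\alpha/2})+o(1).$$

The difference of the first two terms equals $1-\alpha$ at $x=0$ and strictly decreases in $|x|$. The second assertion follows. □

### A.7. Proof of Theorem 4.3

Let $N=\lfloor n/m\rfloor\to\infty$, and replace $s$ by $\max\{s,\lceil\sqrt{N/\log N}\rceil\}$. Then $\rho=u\log B\to0$ still holds, and $K\le(\log n)^{41}\le m$ for large $n$.

Cut every block into $K$ consecutive pieces of length at most $2m/K$, using the same pattern in each block. Let $y^{(i)}(t)$ be $m^{-1/2}$ times the sum over the $i$th piece of block $t$, plus an independent $N(0,1/K)$ variable. These series have the form (2.1), with a common $p$ and with $\theta=\Theta/\sqrt m$.

Under (I), the noise vectors are independent and sub-Gaussian with variance proxy $C/K$.

Under (NL), replace the errors by the increments of $\sigma W$. The new noise vectors have the same two properties. The replacement changes the data by a vector of Euclidean norm $O_P(n^{1/q}\sqrt{NK/m})$. Because of the added Gaussian variables, the two laws are close in total variation provided that $Kn^{1/q}\sqrt{N/m}\to0$. This holds by the condition on $m$.

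Multiply the data by $\rho^{1/4}$. For large $n$ the hypothesis of Theorem 3.2 then holds, whatever the unknown constant $C$ is. Scaling back gives $\hat\Theta-\Theta=O_P(\rho^{1/4}\sqrt m)$.

To estimate $\sigma$, let $Y=F+\epsilon$ be the series of whole block sums divided by $\sqrt m$. Let $\hat F$ be its pilot fit, and put

$$\hat\sigma^2=\frac1{4M}\sum_{t=1}^{4M}|Y(t)-\hat F(t)|^2 .$$

Under either condition, $h=F-\hat F$ satisfies $|h|_P=O_P(\sqrt{\log N})$. Parseval's identity and (3.2) give

$$\sum_{t=1}^{4M}|h(t)|^2\le C\sum_{\ell\le4M}\ell\int|h_\ell|^2\,d\omega\le Cs(\log N)^{7/2}|h|_P^2=o_P(N).$$

The mean square of $\epsilon$ tends to $\sigma^2$, by Chebyshev's inequality under (I) and by the coupling under (NL). Hence $\hat\sigma\to\sigma$ in probability.

Finally, $m^{-1/2}(e_{n+1}+\dots+e_{n+m})$ is asymptotically $N(0,\sigma^2)$ under either condition. All the bounds above are uniform in $f$, and the coverage statement follows. □
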